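# Minimax Limits of Deep Quantile Change Point Estimation When the Regimes Depend on Each Other

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how accurately a single break in a conditional quantile can be dated when nothing is assumed about the dependence between the two regimes. The $T$ observations are i.i.d. within each regime and the break is away from the ends of the sample. The quantile functions are bounded, and the conditional densities are bounded above and below near the quantile. Let $\kappa$ be a sufficiently small $L_2$ jump, and let the function class have metric entropy $p$ at scale $\kappa$, with $5\log T\le p\le T$. For the least favourable class, the minimax error in the break date has order
$$\min\{T,\ \kappa^{-2}+p^2/(T\kappa^4)\}.$$
A single neuron gives the lower bound, and a tempered pinball-loss estimator gives the upper bound for every class. For a fixed small jump, bounded error can therefore be guaranteed exactly when $p=O(\sqrt T)$. This threshold persists under geometric strong mixing within the regimes. Consequently, no estimator attains the rate stated by Kinyita, Waititu and Ngunyi under entropy $o(T)$ and within-segment mixing alone. For $\beta$-Hölder quantile functions of $d$ covariates, the minimax exponent is found for every polynomially small jump except one critical size, at which it is discontinuous when $d>2\beta$.

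**Keywords**

Change Point, Deep Quantile Regression, Minimax Lower Bound, Dependent Regimes, Metric Entropy

## 1. Introduction

A break is dated by comparing what came before it with what came after. The statistical study of such comparisons goes back to [1]. In regular models with a fixed number of parameters, a jump of size $\kappa$ can be located to within order $\kappa^{-2}$ observations [2] [3]. This is called the oracle rate, because knowing both regimes would not improve it.

Quantile regression [4] extends the problem to features of a distribution other than its mean. Breaks in linear regression quantiles were studied by [5], and an oracle result for a sparse high-dimensional threshold model was obtained by [6].

Deep neural networks were brought to this problem by [7]. Theorem 5 of that paper states that the break date is estimated with error $O_p(1)$ when the jump is fixed and the entropy of the network class is $o(T)$. Its dependence condition, Assumption 7, requires mixing *within each segment*. It does not restrict the joint law of different segments.

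Other work has examined the price of complexity. Dimension-dependent minimax rates under independent Gaussian noise were derived by [8]. The oracle rate for a sparse mean was proved by [9] under a sufficient condition which, roughly, keeps the effective dimension below $\sqrt T$. The cross-fitting method of [10] accommodates complex learners by evaluating them out of sample. Splitting the sample offers no direct protection when distant parts of it can be dependent.

The closest model is that of [11], where each segment is stationary and ergodic and the segments may depend on one another arbitrarily. That paper proves consistency and asks about rates under stronger conditions, such as i.i.d. or mixing assumptions. Two-sample testing under an unknown pairing is treated in [12], in kernel mean distance. We know of no earlier minimax localisation rate that accounts for dependence between regimes.

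This article obtains that rate under the assumptions of Section 2.1. For the least favourable class of entropy $p$, dependence between regimes adds $p^2/(T\kappa^4)$ to the oracle error. With independent regimes, no extra term arises as long as $p\le cT\kappa^2$. The new term has a simple heuristic explanation. A fitting error of norm $\sqrt{p/T}$ can be aligned with the noise in $k$ observations across the break, which has norm $\sqrt{kp}$. Their product cancels the signal $k\kappa^2$ when $k\asymp p^2/(T\kappa^4)$. We show that no procedure avoids this loss. We also locate, up to a logarithmic factor, the point at which a small covariate space removes it.

The upper bounds borrow established ideas. Gibbs sampling as a means of stability comes from [13] [14], and change of measure by Hölder's inequality appears in [15]. A quadratic cost in entropy is familiar from replicable learning [16], and averaging over subsamples is subagging [17]. The lower bound combines Le Cam's method [18] with a coupling that makes two break dates indistinguishable.

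Section 2 gives the model, the estimators and the matching bounds. Section 3 applies them to networks and to Hölder classes. Section 4 concludes.

## 2. Methodology

### 2.1. The Change-Point Model

Fix $\tau\in(0,1)$, and write
$$\rho_\tau(u)=u(\tau-\mathbb I\{u<0\}),\qquad \ell_f(x,y)=\rho_\tau(y-f(x)).$$
Only differences of losses will be integrated, so the response needs no moments.

We observe $Z_t=(X_t,Y_t)\in\mathcal X\times\mathbb R$ for $1\le t\le T$. The break date satisfies $n\le T^*\le T-n$, where $n=\lfloor\epsilon T\rfloor$ and $0<\epsilon\le1/4$. Fix $0<\delta\le1$ and $0<\underline f\le\bar f$ with $\underline f\delta<\min(\tau,1-\tau)$. For $0<\kappa\le1$, put
$$L=\max\{4/(\underline f\delta),\ \bar f,\ 1/\delta\},\qquad \zeta=\kappa^2/(16L).$$
The letters $c,C$ denote positive constants depending only on $\tau,\epsilon,\delta,\underline f,\bar f$. Throughout, $T$ exceeds such a constant.

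#### Assumptions

**Assumption 1.** *The observations $Z_1,\dots,Z_{T^*}$ are i.i.d. with law $P_1$, and the remaining observations are i.i.d. with law $P_2$.*

The joint law of the two regimes is otherwise arbitrary. Let $\mu_j$ be the covariate law under $P_j$, and let $\|\cdot\|_j$ be the $L_2(\mu_j)$ norm.

**Assumption 2.** *Under $P_j$, the conditional $\tau$-quantile is $q_j:\mathcal X\to[-1,1]$. Within distance $\delta$ of $q_j(x)$, the conditional law has a density between $\underline f$ and $\bar f$.*

**Assumption 3.** $\int(q_1-q_2)^2\,d(\mu_1\wedge\mu_2)\ge\kappa^2$.

The jump is measured where the covariate laws overlap. If they coincide, it is the usual $L_2$ distance.

**Assumption 4.** *There is a known finite family $\mathcal N$ of functions $\mathcal X\to[-1,1]$, with $\log|\mathcal N|\le p$ and $p\ge1$. For each $j$, it contains a function $f_j^\circ$ with $\|f_j^\circ-q_j\|_j\le\kappa/(16L)$.*

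A sup-norm net of a network class containing $q_1$ and $q_2$ is an example.

**Definition 2.1.** The family $\mathcal N$ has *input entropy* at most $D$ if $\mathcal X$ can be partitioned into at most $e^D$ measurable cells on each of which every member of $\mathcal N$ is constant.

For uniformly Lipschitz networks on $[0,1]^d$, rounding the inputs gives $D=O(d\log(2/\kappa))$.

### 2.2. The Tempered Quantile Estimator

Given functions $l_1,l_2$ on $\mathcal X\times\mathbb R$, let $\hat T(l_1,l_2)$ be the smallest minimiser of
$$\sum_{i\le t}l_1(Z_i)+\sum_{i>t}l_2(Z_i),\qquad n\le t\le T-n. \tag{1}$$
For a set $I$ of time points and $\eta>0$, define the Gibbs distribution
$$\pi_I(f)\propto\exp\Big\{-\eta\sum_{t\in I}\ell_f(Z_t)\Big\},\qquad f\in\mathcal N. \tag{2}$$
Both estimators below insert draws from (2) into (1). Three lemmas are needed. Write $\mathcal E_j(f)=P_j(\ell_f-\ell_{q_j})$.

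**Lemma 1.** *For $f:\mathcal X\to[-1,1]$ and $|\lambda|\le1/4$,*
$$L^{-1}\|f-q_j\|_j^2\le\mathcal E_j(f)\le L\|f-q_j\|_j^2, \tag{3}$$
$$P_j\exp\{\lambda(\ell_f-\ell_{q_j}-\mathcal E_j(f))\}\le\exp\{\lambda^2L\mathcal E_j(f)\}. \tag{4}$$

*Proof.* If $F_j$ is the conditional distribution function, then
$$\mathcal E_j(f)=\int\int_{q_j(x)}^{f(x)}\{F_j(y\mid x)-\tau\}\,dy\,d\mu_j(x).$$
For $0<|y-q_j(x)|\le2$, the ratio $\{F_j(y\mid x)-\tau\}/(y-q_j(x))$ lies between $\underline f\delta/2$ and $\max(\bar f,1/\delta)$. This proves (3). For (4), use $|\ell_f-\ell_{q_j}|\le|f-q_j|\le2$ and $e^u\le1+u+u^2$ for $|u|\le1$. ∎

For a probability $\nu$ on $\mathcal N$, let $\ell_\nu$ and $\mathcal E_j(\nu)$ denote the $\nu$-averages of $\ell_f$ and $\mathcal E_j(f)$. Let $v_\nu(x)$ be the variance of $f(x)$ under $\nu$.

**Lemma 2.** *Let $\nu_1,\nu_2$ be nonrandom, with $\mathcal E_j(\nu_j)\le\zeta$. For each $k\ge1$ there is an event $\mathcal B_k(\nu_1,\nu_2)$, determined by $Z_{n+1},\dots,Z_{T-n}$, of probability at most $2e^{-ck\kappa^2}$. Outside it, $|\hat T(l_1,l_2)-T^*|<k$ for every pair $l_1,l_2$ that satisfies, everywhere,*
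$$|l_j-\ell_{\nu_j}|\le v_{\nu_j}/(2L)+\zeta,\qquad j=1,2. \tag{5}$$

*Proof.* By (3), $\int\|f-q_1\|_1^2\,d\nu_1\le\kappa^2/16$. Minkowski's inequality in $L_2(\nu_1\otimes(\mu_1\wedge\mu_2))$ and Assumption 3 give $\int\|f-q_2\|_2^2\,d\nu_1\ge9\kappa^2/16$. Hence $\mathcal E_2(\nu_1)\ge9\zeta$.

Under (5), $l_1-l_2$ is bounded below by the nonrandom function
$$h=\ell_{\nu_1}-\ell_{\nu_2}-(v_{\nu_1}+v_{\nu_2})/(2L)-2\zeta .$$
Since $\int v_\nu\,d\mu_2\le L\mathcal E_2(\nu)$,
$$P_2h\ge\tfrac12\mathcal E_2(\nu_1)-\tfrac72\zeta\ge\tfrac19\mathcal E_2(\nu_1)\ge\zeta .$$
Also $|h|\le C$ and $P_2h^2\le C\mathcal E_2(\nu_1)$. Thus $P_2e^{-\lambda h}\le e^{-\lambda\zeta/2}$ for a sufficiently small constant $\lambda>0$.

If $\hat T\ge T^*+k$, then $\sum_{T^*<t\le T^*+u}h(Z_t)\le0$ for some $u$ with $k\le u\le T-n-T^*$. The maximal inequality for nonnegative supermartingales bounds the probability of this event by $e^{-\lambda k\zeta/2}$. The left side of the break is treated by reversing time and exchanging the indices. Let $\mathcal B_k$ be the union of the two events. ∎

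**Lemma 3.** *Let $I$ lie in regime $j$. Suppose that $\eta\le1/(32L)$ and $p':=\eta|I|\zeta/16\ge p$, and draw $\hat f$ from $\pi_I$.*

*(a) $\mathbb P\{\mathcal E_j(\hat f)>\zeta/2\}\le e^{-p'}$ and $\mathbb E\,\mathcal E_j(\hat f)\le\zeta$.*

*(b) There is a nonrandom positive probability $\pi_j^\circ$ on $G_j=\{f\in\mathcal N:\mathcal E_j(f)\le\zeta\}$ such that*
$$\mathbb E\{\pi_I(f)/\pi_j^\circ(f)\}^4\le\exp(64L\eta^2|I|\zeta),\qquad f\in G_j.$$

*Proof.* Drop the index $j$ and set $\Delta_f=\sum_{t\in I}\{\ell_f(Z_t)-\ell_q(Z_t)-\mathcal E(f)\}$. By (3), $\mathcal E(f^\circ)\le\zeta/16$. Keeping only $f^\circ$ in the denominator of (2) gives
$$\pi_I(f)\le\exp\{-\eta|I|(\mathcal E(f)-\mathcal E(f^\circ))-\eta\Delta_f+\eta\Delta_{f^\circ}\}. \tag{6}$$
Suppose that $u=2\mathcal E(f)/\zeta>1$. The Cauchy–Schwarz inequality and (4) yield
$$\mathbb E\pi_I(f)\le\exp\{-\eta|I|(15\mathcal E(f)-17\mathcal E(f^\circ))/16\}\le e^{-\eta|I|\mathcal E(f)/4}=e^{-2p'u}.$$
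There are at most $e^p$ such functions, and $ue^{-2p'u}\le e^{-2p'}$. Summing proves both parts of (a).

For (b), take $\pi^\circ(f)\propto e^{-\eta|I|\mathcal E(f)}$ on $G$. Restricting the denominator of (2) to $G$ and applying Jensen's inequality,
$$\Big\{\frac{\pi_I(f)}{\pi^\circ(f)}\Big\}^4\le\frac{e^{-4\eta\Delta_f}}{\big(\sum_{g\in G}\pi^\circ(g)e^{-\eta\Delta_g}\big)^4}\le\sum_{g\in G}\pi^\circ(g)e^{-4\eta\Delta_f+4\eta\Delta_g}. \tag{7}$$
Apply Cauchy–Schwarz and (4), with $|\lambda|=8\eta$, to each term. ∎

### 2.3. Rate of Convergence

The first estimator uses the highest temperature, up to a constant, at which Lemma 3 still guarantees a useful fit. Put
$$p'=\max(p,\kappa\sqrt T),\qquad \eta=\min\{16p'/(n\zeta),\ 1/(32L)\}.$$
Draw $\hat f_1$ and $\hat f_2$ from (2), using the first and the last $n$ observations respectively, independently given the data. The *tempered estimator* is $\hat T=\hat T(\ell_{\hat f_1},\ell_{\hat f_2})$.

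**Theorem 1 (Rate of Convergence).** *Under Assumptions 1–4, the tempered estimator satisfies*
$$\mathbb E|\hat T-T^*|\le C\min\Big\{T,\ \frac1{\kappa^2}+\frac{p^2}{T\kappa^4}\Big\}. \tag{8}$$
*If the regimes are independent and $p\le cT\kappa^2$, then $\mathbb E|\hat T-T^*|\le C\kappa^{-2}$.*

*Proof.* Suppose first that $16p'/(n\zeta)>1/(32L)$, so that $p'\ge c'T\kappa^2$ for a constant $c'$. Then (8) is trivial, because
$$\kappa^{-2}+p^2/(T\kappa^4)\ge p'^2/(T\kappa^4)\ge c'^2T.$$
If also $p<c'T\kappa^2$, then $p'=\kappa\sqrt T$. This gives $T\le C\kappa^{-2}$, so the second claim is trivial as well.

Otherwise Lemma 3 applies. Let $\Lambda_j(f)$ be the ratio in its part (b), and identify functions with point masses in Lemma 2. Then
$$\mathbb P(|\hat T-T^*|\ge k)\le2e^{-p'}+\sum_{f_1\in G_1,\,f_2\in G_2}\pi_1^\circ(f_1)\pi_2^\circ(f_2)\,\mathbb E\big[\mathbb I_{\mathcal B_k(f_1,f_2)}\Lambda_1(f_1)\Lambda_2(f_2)\big]. \tag{9}$$
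Hölder's inequality with exponents $2,4,4$ requires no independence. It bounds the sum by
$$\sqrt2\exp\{-ck\kappa^2+Cp'^2/(T\kappa^2)\}.$$
Truncate this bound at one and sum over $k\le T$. Since $Te^{-p'}\le Te^{-\kappa\sqrt T}\le\kappa^{-2}$, (8) follows.

If the regimes are independent, the draws are independent of $Z_{n+1},\dots,Z_{T-n}$. The sum in (9) is then at most $2e^{-ck\kappa^2}$, which proves the second claim. ∎

The next theorem removes the extra term when the input entropy is small. Split the first $n$ observations into $N=\lfloor n/n_0\rfloor$ blocks of length $n_0=\lceil512Lp/\zeta\rceil$, discarding any remainder. Do the same with the last $n$ observations. From each block draw a function $\hat f_{j,i}$ according to (2), with $\eta=1/(32L)$. The *averaged estimator* is $\hat T(\hat l_1,\hat l_2)$, where $\hat l_j=N^{-1}\sum_i\ell_{\hat f_{j,i}}$.

**Theorem 2 (Oracle Rate).** *Under Assumptions 1–4, suppose that $\mathcal N$ has input entropy at most $D$ and that $T\kappa^4\ge C_0p(D+\log T)$ for a sufficiently large constant $C_0$. Then the averaged estimator satisfies $\mathbb E|\hat T-T^*|\le C\kappa^{-2}$.*

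*Proof.* For fixed $j$, the draws are i.i.d. with some law $\nu_j$, and Lemma 3(a) gives $\mathcal E_j(\nu_j)\le\zeta$.

Fix $z=(x,y)$. The variables $\ell_{\hat f_{j,i}}(z)-\ell_{\nu_j}(z)$ are centred and bounded by $2$, and their variance is at most $v_{\nu_j}(x)$. Chernoff's bound with parameter $1/(2L)$ gives
$$\mathbb P\{|\hat l_j(z)-\ell_{\nu_j}(z)|>v_{\nu_j}(x)/(2L)+\zeta/2\}\le2e^{-N\zeta/(4L)}.$$
The difference $\hat l_j-\ell_{\nu_j}$ depends on $x$ only through its cell. In $y$ it is $1$-Lipschitz, and it is constant on $(-\infty,-1]$ and on $[1,\infty)$. Take a union bound over the cells and over a grid of spacing at most $\zeta/2$ in $[-1,1]$. Then (5) fails with probability at most $C\zeta^{-1}e^{D-N\zeta/(4L)}$.

This probability is at most $1/T$, because $N\zeta\ge cT\kappa^4/p$ and $\zeta^{-1}\le CT$. Lemma 2 completes the proof. ∎

### 2.4. Lower Bound

The lower bound uses an auxiliary experiment. For $\vartheta=(\vartheta_1,\dots,\vartheta_m)\in(\mathbb R^r)^m$, let $Q_\vartheta$ be the law of $(J,U,V)$, where
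$$V=U\vartheta_J+W.$$
Here $J$ is uniform on $\{1,\dots,m\}$, $U$ is a uniform sign and $W\sim N(0,\mathrm{Id}_r)$, all independent. Give the pair $\boldsymbol\vartheta=(\vartheta^1,\vartheta^2)$ the prior under which its $2mr$ entries are i.i.d. $N(0,s^2/r)$.

The *maximal correlation* between two regimes is the supremum of $|\mathrm{Corr}(F,G)|$ over square-integrable functions $F$ of the first and $G$ of the second.

**Lemma 4 (Coupling).** *Let $0<a\le1$, and let the integer $k$ satisfy*
$$m\log(em)\le k\le\min\Big\{\frac T4,\ \frac{a(mr)^2}{100\,Ts^4}\Big\}. \tag{10}$$
*Put $t_1=\lfloor T/2\rfloor$ and $t_2=t_1+k$. There are laws $Q_{i,\boldsymbol\vartheta}$, $i=1,2$, for $T$ triples with the following properties.*

*(a) The first $t_i$ triples are i.i.d. $Q_{\vartheta^1}$, and the others are i.i.d. $Q_{\vartheta^2}$.*

*(b) The maximal correlation between these two regimes is at most $a$.*

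*(c) Let $\Theta$ have prior probability at least $0.96$. For every possibly randomised estimator, there are $i$ and $\boldsymbol\vartheta\in\Theta$ with $Q_{i,\boldsymbol\vartheta}(|\hat T-t_i|\ge k/2)\ge1/5$.*

*Proof.* Let $I_1,I_2,I_3$ be the consecutive time blocks cut at $t_1$ and $t_2$. Draw i.i.d. labels $\Omega=(J_t,U_t)_{t\le T}$ and an independent uniform sign $\sigma$. Define
$$K_{tt'}=\frac{s^2}{r}\,U_tU_{t'}\,\mathbb I\{J_t=J_{t'}\}.$$

Let $\mathcal A$ be the event that each value of $J$ occurs at most $10k/m$ times in $I_2$, and at most $10T/m$ times in each of $I_1$ and $I_3$. A binomial variable with mean at most $u$ exceeds $10u$ with probability at most $e^{-13u}$. Hence $\mathbb P(\mathcal A^c)\le3m(em)^{-13}<0.02$.

On $\mathcal A$, let $\Gamma_i$ agree with $K$ on $I_i\times I_{i+1}$ and its transpose, and vanish elsewhere. Off $\mathcal A$, set $\Gamma_i=0$. Each off-diagonal block is a direct sum of matrices of rank at most one, indexed by the values of $J$. Therefore
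$$\|\Gamma_i\|_{\rm op}\le\frac{s^2}{r}\sqrt{\frac{10k}m\cdot\frac{10T}m}\le\sqrt a\le1 .$$
Given $(\Omega,\sigma)$, draw the $r$ coordinate sequences of $(W_t)_{t\le T}$ independently from $N(0,\mathrm{Id}+\sigma\Gamma_i)$. Set $V_t=U_t\vartheta^1_{J_t}+W_t$ for $t\le t_i$, and use $\vartheta^2$ afterwards. This defines $Q_{i,\boldsymbol\vartheta}$.

(a) The matrix $\Gamma_i$ vanishes on pairs of times in the same regime. The noise of either regime is thus standard Gaussian and independent of $(\Omega,\sigma)$.

(b) Given $\Omega$, a singular value decomposition pairs orthonormal noise coordinates of the two regimes. Their correlations are $\sigma\varrho_u$, with $0\le\varrho_u\le\sqrt a$. Expand $F$ and $G$ in normalised Hermite polynomials of these coordinates. Mehler's formula gives
$$\mathrm{Cov}(F,G\mid\Omega,\sigma)=\sum_{\alpha\ne0}\sigma^{|\alpha|}\varrho^\alpha F_\alpha G_\alpha .$$
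Averaging over $\sigma$ removes the odd degrees, and every remaining term has $\varrho^\alpha\le a$. The conditional means of $F$ and $G$ depend only on the labels of their own regimes, so they are independent. Cauchy–Schwarz now gives $|\mathrm{Cov}(F,G)|\le a\sqrt{\mathrm{Var}F\,\mathrm{Var}G}$.

(c) Integrate out $\boldsymbol\vartheta$. Given $(\Omega,\sigma)$, the coordinate sequences of $(V_t)$ are independent centred Gaussian vectors. The prior contributes the entries of $K$ within regimes, and the noise contributes $\mathrm{Id}+\sigma\Gamma_i$. On $\mathcal A\cap\{\sigma=1\}$, their sum in block form is
$$\mathrm{Id}+\begin{pmatrix}K_{11}&K_{12}&0\\K_{21}&K_{22}&K_{23}\\0&K_{32}&K_{33}\end{pmatrix} \tag{11}$$
for both $i=1$ and $i=2$. The two mixture laws therefore share a component of mass at least $0.49$.

No estimate is at distance less than $k/2$ from both dates. So one mixture has error probability at least $0.245$. Removing $\Theta^c$ costs at most $0.04$. ∎

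To turn this into a quantile model, choose a constant $b\in(0,1]$ with $\underline f(\delta+2b)<\min(\tau,1-\tau)$. Let $\varepsilon$ have $\tau$-quantile zero and a continuous density equal to $\underline f$ on $[-\delta-2b,\delta+2b]$. Suppose that $Y=\xi+\varepsilon$, where $|\xi|\le b$ and $\varepsilon$ is independent of $(X,\xi)$. Then
$$\mathbb P(Y\le y\mid X)=\tau+\underline f\,\{y-\mathbb E(\xi\mid X)\},\qquad |y|\le b+\delta. \tag{12}$$
Thus Assumption 2 holds with $q(X)=\mathbb E(\xi\mid X)$. Independent randomisation at each time point preserves the conclusions of Lemma 4.

**Theorem 3 (Lower Bound).** *There is a constant $\kappa_0>0$ such that the following hold for $\kappa\le\kappa_0$ and $5\log T\le D\le p\le T$. In each part, there is a family $\mathcal N$ with $\log|\mathcal N|\le p$ and input entropy at most $D$. For every estimator, some law satisfying Assumptions 1–4 gives the stated error with probability at least $1/5$.*

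*(a) The error is at least $c\min(T,\kappa^{-2})$, with independent regimes.*

*(b) If $0<a\le1$ and $a\,pD\ge CT\kappa^4\log(ep/D)$, the error is at least*
$$c\min\{T,\ a\,p^2/(T\kappa^4)\}, \tag{13}$$
*with maximal correlation at most $a$ between the regimes.*

*Proof.* (a) Take independent observations $Y=bU+\varepsilon$. The sign $U$ has mean $0$ before the break and mean $\kappa/b$ after it, and the covariate is independent of everything else. By (12), $q_1=0$ and $q_2=\kappa$, so we may take $\mathcal N=\{0,\kappa\}$.

Moving the break by $k=\lceil c\min(T,\kappa^{-2})\rceil$ gives Kullback–Leibler divergence at most $k\kappa^2/b^2$. This is at most $1/2$ for small $c$ and $\kappa_0$. Pinsker's inequality shows that one of the two dates is missed by at least $k/2$ with probability at least $1/4$.

(b) *The model.* In Lemma 4, set $X=(J,\operatorname{sign}V)$ and $Y=bU+\varepsilon$, with signs taken coordinatewise. Let $\Phi$ be the standard normal distribution function. Put $\psi(u)=\frac12\log\{\Phi(u)/\Phi(-u)\}$ and $\theta_l=\psi(\vartheta_l)$, again coordinatewise. For $x\in\{-1,1\}^r$,
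$$\mathbb P(\operatorname{sign}V=x\mid J=l,U=u)=\frac{2^{-r}\exp(u\theta_l^\top x)}{\prod_i\cosh\theta_{l,i}} .$$
By Bayes' formula and (12), the conditional quantile is
$$q_\theta(l,x)=b\tanh(\theta_l^\top x). \tag{14}$$
If every $|\theta_l|\le1$, the covariate law $\mu_\theta$ is at least $e^{-1/2}$ times the uniform law. Moreover, the second-moment matrix of $\operatorname{sign}V$ given $J$ is at most $2\,\mathrm{Id}$.

*The parameter set.* Suppose that $m\le e^r$. The upper and lower tails of $\chi_r^2$ at $ur$, for $u>1$ and $u<1$ respectively, are at most $(ue^{1-u})^{r/2}$. Hence there is an absolute constant $c_1$ such that the set $\Theta$ defined by
$$|\vartheta_l^j|\le s/c_1,\qquad |\vartheta_l^1-\vartheta_l^2|\ge c_1s\qquad\text{for all }l,j$$
has prior probability at least $0.96$. Take $s=C_1\kappa$. The map $\psi$ is odd and bi-Lipschitz on $[-1,1]$. For small $\kappa_0$, therefore, $|\theta_l^j|\le Cs\le1$ and $|\theta_l^1-\theta_l^2|\ge cs$ on $\Theta$.

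*The jump.* For uniform $x$, the Paley–Zygmund inequality gives
$$|(\theta_l^1-\theta_l^2)^\top x|\ge|\theta_l^1-\theta_l^2|/\sqrt2$$
with probability at least $1/12$. By Chebyshev's inequality, both $|x^\top\theta_l^j|$ are at most $10$ except with probability $1/50$. The derivative of $\tanh$ is bounded below on $[-10,10]$, so
$$\int(q_{\theta^1}-q_{\theta^2})^2\,d(\mu_{\theta^1}\wedge\mu_{\theta^2})\ge cs^2 .$$
This constant does not depend on $C_1$. Assumption 3 follows by taking $C_1$ large.

*The net.* Cover the ball of radius $Cs$ in $\mathbb R^r$ at precision $\kappa/(32L)$. Let $\mathcal N$ consist of the functions (14) with every $\theta_l$ in this net. Then $\log|\mathcal N|\le C_2mr$ for a constant $C_2\ge3$. The second-moment bound gives
$$\|q_\theta-q_{\theta'}\|_{L_2(\mu_\theta)}\le\sqrt2\max_l|\theta_l-\theta_l'|,$$
which verifies the approximation in Assumption 4.

*The dimensions.* Choose
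$$r=\lfloor\min(D/2,\ p/C_2)\rfloor,\qquad m=\lfloor p/(C_2r)\rfloor .$$
Then $p/(2C_2)\le mr\le p/C_2$. Either $m=1$ or $r\ge D/3$. In both cases $m\le p/D$ and $m\le e^r$. The input entropy is at most $\log(m2^r)\le D$.

Let $k$ be the integer part of the right side of (10). We have
$$m\log(em)\le(p/D)\log(ep/D)\le T/5.$$
Together with the condition in (b), this gives the left inequality of (10). Since $k$ has the order in (13), Lemma 4(c) completes the proof. ∎

Define $R_T(p,D,\kappa)$ by taking the minimax value of $\mathbb E|\hat T-T^*|$ under Assumptions 1–4, and then the supremum over families with $\log|\mathcal N|\le p$ and input entropy at most $D$.

**Corollary 1 (Minimax Rate).** *For $\kappa\le\kappa_0$ and $5\log T\le D\le p\le T$,*
$$R_T(p,D,\kappa)\asymp\begin{cases}\kappa^{-2},& pD\le cT\kappa^4,\\[3pt] \min\{T,\ \kappa^{-2}+p^2/(T\kappa^4)\},& pD\ge CT\kappa^4\log(ep/D).\end{cases}$$
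*The second expression also holds without further conditions when $D=p$, or when the input entropy is unrestricted.*

*Proof.* Combine Theorems 1–3 with $a=1$. If $D=p$ and the condition of Theorem 3(b) fails, then $p^2/(T\kappa^4)\le C$, and Theorem 3(a) suffices. Theorem 1 does not involve $D$. ∎

## 3. Applications

### 3.1. Networks with a Fixed Jump

Fix $\kappa\le\kappa_0$, and allow constants to depend on it. By Corollary 1, a consistent break fraction can be guaranteed for all classes exactly when $p=o(T)$. Bounded error requires a stronger condition, which the following result identifies in the dependence model of [7].

**Corollary 2.** *Replace Assumption 1 by the requirement that each regime is strictly stationary and strongly mixing, with $\alpha(u)\le c_1e^{-c_2u}$ for fixed $c_1,c_2>0$. Keep Assumptions 2–4.*

*(a) If $p=O(\sqrt T)$, the tempered estimator satisfies $\hat T-T^*=O_p(1)$, uniformly over the model.*

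*(b) If $p/\sqrt T\to\infty$ and $p=o(T)$, there is a single-neuron model satisfying Assumptions 7–11 of [7] with the following property. Every estimator has error at least $cp^2/T$ with probability at least $1/5$ under some law in the model.*

*Proof.* (a) We use the following consequence of Theorem 1 in [19]. For a centred, uniformly bounded, geometrically strongly mixing sequence $(\xi_t)$,
$$\log\mathbb E\exp\Big(\lambda\sum_{t=1}^u\xi_t\Big)\le C\lambda^2u,\qquad u\ge4,\quad|\lambda|\le c/\log^2u. \tag{15}$$
Here $p'\asymp\sqrt T$ and $\eta\asymp T^{-1/2}$, so $\eta^2n=O(1)$.

Using (15) in (6) gives $\mathbb E\pi_I(f)\le Ce^{-2p'}$ whenever $\mathcal E_j(f)>\zeta/2$. Using it in (7) gives $\mathbb E\Lambda_j(f)^4\le C$. The function $h$ in Lemma 2 is bounded and has mean at least $\zeta$. Chernoff's bound and a union bound therefore give
$$\mathbb P(\mathcal B_k)\le C\sum_{u\ge k}e^{-cu/\log^2u},\qquad k\ge4 .$$
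Now apply (9), with $Ce^{-p'}$ in place of its first term, and Hölder's inequality.

(b) Apply Theorem 3(b) with $D=p$ and $a=1$. Then $m=1$ and $r\asymp p$. Write (14) as
$$f(x;w)=b\tanh(w^\top x/\sqrt r),\qquad x\in\{-1,1\}^r,\quad|w|\le2\sqrt r .$$
The five assumptions of [7] are verified in order.

- Each regime is i.i.d.
- The conditional density is continuous, and by (12) it is constant near both quantile functions.
- The true parameters are identifiable interior points, at distance at least $c\sqrt r$ from each other.
- The network is smooth, $|\nabla_wf|\le1$, and the break is near $T/2$.
- The pseudo-dimension, and the $L_1$ entropy at every fixed scale, are $O(p)=o(T)$. ∎

Thus Theorem 5 of [7] fails as stated for growing networks, and changing the estimator cannot repair it. Its proof treats the noise sum in its equation (76) as centred, although the fitted parameter in that sum may depend on the summands.

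The dependence needed for this failure is weak. For any $0<\gamma<1$, take $a=T^{-\gamma}$ and $p=T^\xi$ with $(1+\gamma)/2<\xi<1$. The bound (13) still diverges, although the maximal correlation between the regimes is at most $T^{-\gamma}$.

### 3.2. Hölder Quantile Functions

Let $\mathcal X=[0,1]^d$. Let $R_T^\beta(\kappa)$ be the minimax expected error under Assumptions 1–3 when $q_1,q_2$ lie in the unit Hölder ball of smoothness $\beta>0$. Constants may now depend on $\beta$ and $d$.

**Theorem 4.** *Put $\gamma_0=\beta/(4\beta+d)$. For fixed $\gamma>0$ with $\gamma\ne\gamma_0$, we have $R_T^\beta(T^{-\gamma})=T^{e(\gamma)+o(1)}$, where*
$$e(\gamma)=\begin{cases}2\gamma,&\gamma<\gamma_0,\\ \min\big\{1,\ \max\{2\gamma,\ (4+2d/\beta)\gamma-1\}\big\},&\gamma>\gamma_0.\end{cases}$$
*The same holds if the covariates are known to be uniform in both regimes.*

*Proof.* Write $\kappa=T^{-\gamma}$. By [20], the Hölder ball has a sup-norm $u$-net of log-cardinality at most $Cu^{-d/\beta}$. Take $u=\kappa/(32L)$, and replace each member by a step function on a grid of mesh $c\kappa^{1/\min(\beta,1)}$. This gives Assumption 4 with $p=C\kappa^{-d/\beta}$ and $D=O(\log T)$. Theorem 2 supplies the upper bound for $\gamma<\gamma_0$, and Theorem 1 supplies it otherwise.

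The constant functions in Theorem 3(a) give the lower exponent $\min(1,2\gamma)$. It remains to treat $\gamma_0<\gamma\le\beta/(2\beta+d)$. Larger values follow by monotonicity, since $e(\beta/(2\beta+d))=1$.

Let $M$ be the largest even integer below $c(\kappa\sqrt{\log T})^{-1/\beta}$. Divide $[0,1]^d$ into $2m=M^d$ equal cubes, labelled $(l,\pm1)$. Fix a nonzero smooth bump with values in $[0,1]$, supported inside the unit cube. Let $\phi_M$ consist of a rescaled copy of it in each small cube.

Use Lemma 4 with $r=1$, $a=1$ and $s=C_1\kappa$. Draw $X$ uniformly from the cube labelled $(J,\operatorname{sign}V)$, and put
$$Y=bU\phi_M(X)+\varepsilon .$$
The sign of $V$ is uniform and independent of $J$, so $X$ is uniform on $[0,1]^d$. By (12), on the cube $(l,\pm1)$,
$$q_j(x)=\pm b\{2\Phi(\vartheta_l^j)-1\}\phi_M(x).$$

Here $m=T^{\gamma d/\beta+o(1)}$, so $m\to\infty$ and $m\le T$. With prior probability tending to one,
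$$\max_{l,j}|\vartheta_l^j|\le2s\sqrt{\log T}\le1,\qquad m^{-1}\sum_l(\vartheta_l^1-\vartheta_l^2)^2\ge s^2 .$$
For large $C_1$, these inequalities give Assumption 3. They also bound both Hölder norms by $CM^\beta s\sqrt{\log T}$, which is at most one if the constant defining $M$ is small.

The integer part of the right side of (10) is $k=T^{(4+2d/\beta)\gamma-1+o(1)}$. Since $\gamma>\gamma_0$, the ratio $k/m$ grows as a positive power of $T$. Thus (10) holds, and Lemma 4(c) proves the lower bound. ∎

When $d>2\beta$, the exponent jumps at $\gamma_0$ from $2\beta/(4\beta+d)$ to $d/(4\beta+d)$. For Lipschitz functions of four covariates, the error passes from about $T^{1/4}$ to about $T^{1/2}$ as the jump falls through $T^{-1/8}$. With independent regimes there is no such discontinuity. The second part of Theorem 1 then gives the exponent $2\gamma$ for every $\gamma<\beta/(2\beta+d)$.

## 4. Conclusion

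This article established the worst-case cost of leaving the dependence between regimes unrestricted in quantile change point estimation. For a fixed small jump and i.i.d. regimes, entropy $o(T)$ is the exact condition for consistency, while entropy $O(\sqrt T)$ is the exact condition for bounded error. The second threshold also holds for geometrically mixing regimes. A small input entropy can restore the oracle rate, and this produces a discontinuous minimax exponent for Hölder classes with $d>2\beta$.

Several questions remain. The estimators use $\kappa$ and the density bounds, and no claim is made about their computational cost. We have not shown that the joint minimiser of [7] attains (8). Corollary 1 leaves a logarithmic window around its transition, and the dependence on $a$ in (13) has no matching upper bound for general $a$. Finally, the lower bound uses long-range dependence across the break, so it does not apply when geometric mixing is imposed on the whole sequence.

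## References

[1] Page, E.S. (1954) Continuous Inspection Schemes. *Biometrika*, **41**, 100-115.

[2] Hinkley, D.V. (1970) Inference about the Change-Point in a Sequence of Random Variables. *Biometrika*, **57**, 1-17.

[3] Bai, J. (1997) Estimation of a Change Point in Multiple Regression Models. *Review of Economics and Statistics*, **79**, 551-563.

[4] Koenker, R. and Bassett, G. (1978) Regression Quantiles. *Econometrica*, **46**, 33-50.

[5] Oka, T. and Qu, Z. (2011) Estimating Structural Changes in Regression Quantiles. *Journal of Econometrics*, **162**, 248-267.

[6] Lee, S., Liao, Y., Seo, M.H. and Shin, Y. (2018) Oracle Estimation of a Change Point in High-Dimensional Quantile Regression. *Journal of the American Statistical Association*, **113**, 1184-1194.

[7] Kinyita, A.M., Waititu, A. and Ngunyi, A. (2026) Asymptotic Properties of Deep Quantile Regression Estimator for Change Point Detection. *Open Journal of Statistics*, **16**, 419-459.

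[8] Korostelev, A. and Lepski, O. (2008) On a Multi-Channel Change-Point Problem. *Mathematical Methods of Statistics*, **17**, 187-197.

[9] Kaul, A., Fotopoulos, S.B., Jandhyala, V.K. and Safikhani, A. (2021) Inference on the Change Point under a High Dimensional Sparse Mean Shift. *Electronic Journal of Statistics*, **15**, 71-134.

[10] Qian, C., Wang, G., Wang, Z. and Zou, C. (2024) Changepoint Detection in Complex Models: Cross-Fitting Is Needed. arXiv:2411.07874.

[11] Khaleghi, A. and Ryabko, D. (2016) Nonparametric Multiple Change Point Estimation in Highly Dependent Time Series. *Theoretical Computer Science*, **620**, 119-133.

[12] Two-Sample Testing with Hidden Pairing: Calibration and Detection (2026). arXiv:2612.23593.

[13] McSherry, F. and Talwar, K. (2007) Mechanism Design via Differential Privacy. *48th IEEE Symposium on Foundations of Computer Science*, 94-103.

[14] Xu, A. and Raginsky, M. (2017) Information-Theoretic Analysis of Generalization Capability of Learning Algorithms. *Advances in Neural Information Processing Systems*, **30**.

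[15] Esposito, A.R., Gastpar, M. and Issa, I. (2021) Generalization Error Bounds via Rényi-, f-Divergences and Maximal Leakage. *IEEE Transactions on Information Theory*, **67**, 4986-5004.

[16] Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S. and Sorrell, J. (2023) Stability Is Stable: Connections between Replicability, Privacy, and Adaptive Generalization. *55th ACM Symposium on Theory of Computing*.

[17] Bühlmann, P. and Yu, B. (2002) Analyzing Bagging. *The Annals of Statistics*, **30**, 927-961.

[18] Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer.

[19] Merlevède, F., Peligrad, M. and Rio, E. (2009) Bernstein Inequality and Moderate Deviations under Strong Mixing Conditions. *IMS Collections*, **5**, 273-292. arXiv:1202.4777.

[20] Kolmogorov, A.N. and Tikhomirov, V.M. (1961) ε-Entropy and ε-Capacity of Sets in Functional Spaces. *American Mathematical Society Translations, Series 2*, **17**, 277-364.
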